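\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ex}[theo]{Example}

\title{A Characterization of a Class of Ratio-Type Copulas\\ Valid in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The separate ratio-type copulas $uv/(1-\theta f(u)g(v))$ extend the Ali--Mikhail--Haq family. Their natural $d$-variate version is $u_1\cdots u_d/(1-\sum_{k\ge2}\theta_ke_k)$, where the $e_k$ are the elementary symmetric polynomials in $f_1(u_1),\dots,f_d(u_d)$.

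We find all the sequences $(\theta_k)$ for which this formula is a copula in every dimension. The generators $f_i$ are continuous, decrease strictly from $1$ to $0$, and satisfy a non-degeneracy condition that holds when they are all concave or all equal. The nonzero solutions are described by one number and one probability distribution on an interval. We also solve the problem when $1/(1-t)$ is replaced by any real-analytic link $\psi$ with $\psi(0)=\psi'(0)=1$. Only three types of link allow dependence in every dimension. They are the mixtures, with bounded exponent, of integer powers of a linear function, of exponentials, and of negative powers of a linear function. This is the counterpart, for these families, of Kimberling's theorem on Archimedean copulas.
\end{abstract}

\section{Introduction}

A copula describes how several random variables depend on each other, regardless of how each of them is distributed \cite{N}. Families given by a closed formula are the most convenient in practice, and the first question about such a formula is which parameters make it a copula. A model for a portfolio, or for clusters of varying size, needs more. It should keep its form when variables are dropped and remain valid when variables are added.

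The classical answer to a question of this kind is Kimberling's theorem \cite{K}: an Archimedean generator gives a copula in every dimension exactly when it is completely monotone. For exchangeable Farlie--Gumbel--Morgenstern (FGM) copulas, de Finetti's theorem shows that the parameters must be the moments of a centered variable \cite[Section 3.3]{BCM}. Other families for which the answer is known are surveyed in \cite{M}.

This paper is concerned with the \textit{Separate Ratio-Type Copulas}
\begin{equation}\label{eq_D}
D_\theta(u,v)=\frac{uv}{1-\theta f(u)g(v)},\qquad 0\le u,v\le1,
\end{equation}
where $f$ and $g$ decrease from $1$ to $0$. Linear generators give the Ali--Mikhail--Haq (AMH) family \cite{AMH}. El Ktaibi, Bentoumi and Mesfioui \cite{KBM} gave an interval of parameters for which \eqref{eq_D} is a copula. Adwan and Sottocornola \cite{AS} proved that, for concave generators satisfying one further inequality, the exact range is
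\begin{equation}\label{eq_AS}
-\frac1{f'(1)g'(1)}\le\theta\le\frac1{\max\{-f'(1),-g'(1)\}}.
\end{equation}
The extreme values of Spearman's rho are studied in \cite{KPS}. All these results concern two variables.

For $d$ variables we take generators $f_1,f_2,\dots$ and parameters $\theta=(\theta_2,\theta_3,\dots)$, and we consider
\begin{equation}\label{eq_ratio}
\frac{u_1\cdots u_d}{1-\sum_{k=2}^d\theta_k\,e_k\big(f_1(u_1),\dots,f_d(u_d)\big)},
\end{equation}
where $e_k$ is the $k$-th elementary symmetric polynomial. Every margin of \eqref{eq_ratio} has the same form, and the bivariate margins are \eqref{eq_D} with parameter $\theta_2$. More generally, we consider
\begin{equation}\label{eq_C}
C_d(u)=u_1\cdots u_d\;\psi\Big(\sum_{k=2}^d\theta_k\,e_k\big(f_1(u_1),\dots,f_d(u_d)\big)\Big)
\end{equation}
for a real-analytic function $\psi$ with $\psi(0)=\psi'(0)=1$, which we call the link. The ratio link is $1/(1-t)$. The link $1+t$ gives copulas of FGM and Sarmanov type, and its powers are treated in the bivariate case in \cite{B}. When $\psi$ is not linear, the density is no longer linear in the parameters, so the usual argument for FGM copulas does not apply.

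Our assumptions on the generators are:
\begin{itemize}
\item[E1.] $f_i(0)=1$ and $f_i(1)=0$.
\item[E2.] $f_i$ is continuous and strictly decreasing on $[0,1]$.
\item[E3.] $\delta(z)=\inf_i f_i^{-1}(z)>0$ for every $z\in[0,1)$.
\end{itemize}
E3 holds if there are only finitely many different generators. It also holds if all the generators are concave, since then $f_i^{-1}(z)\ge1-z$.

Under these assumptions, the paper has two goals:
\begin{itemize}
\item To prove that, for $\theta\ne0$, the function \eqref{eq_ratio} is a copula for every $d$ if and only if
$$
(-1)^k\theta_k=\sum_{j=1}^{k-1}c^{\,k-j}\,\E W^j,\qquad k\ge2,
$$
for a number $0<c\le1/a$ and a random variable $W\in[c,1]$. Here $a=\sup_i\esssup(f_i-uf_i')$, with $a=\infty$ if some $f_i$ is not locally absolutely continuous on $(0,1]$ (Corollary \ref{cor_ratio}).
\item To find all the pairs $(\psi,\theta)$ for which \eqref{eq_C} is a copula for every $d$ (Theorem \ref{th_main}).
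\end{itemize}
The generators may differ from each other, so the copulas need not be exchangeable. We do not determine the parameter set in one fixed dimension $d\ge3$.

The sufficiency proof uses a frailty model, in the tradition of \cite{MO} and of the Poisson constructions in \cite{BMS}. Geometric compounding, to which it reduces in the simplest case, is a known source of multivariate logistic laws \cite{Ar}. The main work is the converse. It starts from the connection between de Finetti's theorem and positive definite functions \cite{R}. The three types of link that we find parallel the positive definite kernels on infinite-dimensional spherical, Euclidean and hyperbolic spaces, which go back to Schoenberg and Krein \cite{S1,S2,FH}. The integrality of certain exponents is akin to the theorem of FitzGerald and Horn on Hadamard powers \cite{FiH}. The ratio link leads to a Hankel form with one positive square, as in the indefinite moment problems of Krein and Langer \cite{KL}. We borrow these ideas but do not need the theorems themselves.

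\section{Multivariate copulas}

\begin{defi}
A function $C:[0,1]^d\to[0,1]$ is a copula if:
\begin{enumerate}
\item $C(u)=0$ when some $u_i=0$, and $C(u)=u_i$ when all the other coordinates equal $1$;
\item the $d$-fold increment of $C$ over every box is nonnegative.
\end{enumerate}
\end{defi}

\begin{defi}
A link is a real-analytic function $\psi$ on an open interval $J\ni0$ with $\psi(0)=\psi'(0)=1$. We always take for $J$ the largest interval to which $\psi$ extends analytically.

The sequence $\theta$ is admissible if, for every $d\ge2$, the argument of $\psi$ in \eqref{eq_C} lies in $J$ for all $u\in(0,1]^d$ and $C_d$, extended by $0$ to $[0,1]^d$, is a copula.
\end{defi}

The sequence $\theta=0$ gives independence and is always admissible. The next remark shows that \eqref{eq_ratio} is what one obtains by adding variables one at a time with the rule \eqref{eq_D}.

\begin{rem}
Let $f$ verify E1 and E2. Let $C_1(u)=u,\,C_2,\,C_3,\dots$ be symmetric copulas such that, for some functions $g_d$,
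$$
C_d(u)=\frac{u_d\,C_{d-1}(u_1,\dots,u_{d-1})}{1-f(u_d)\,g_d(u_1,\dots,u_{d-1})}\qquad\text{on }(0,1]^d.
$$
Then the $C_d$ have the form \eqref{eq_ratio} with $f_i=f$.
\end{rem}
\begin{proof}
The function $u_1\cdots u_d/C_d$ is affine in $f(u_d)$. By symmetry it is affine in each $f(u_j)$, and it is a linear combination of $e_0,\dots,e_d$. Setting $u_d=1$ shows that the coefficients do not depend on $d$. The case $d=1$ fixes the first two.
\end{proof}

We encode $\theta$ by the linear functional $L$ on the polynomials $\R[w]$ given by
$$
L(1)=L(w)=0,\qquad L(w^k)=(-1)^k\theta_k\quad(k\ge2).
$$
For $z\in[0,1)^d$ put
$$
p_z(w)=\prod_{j=1}^d(1-z_jw),\qquad\Phi(z)=\psi\big(L(p_z)\big).
$$
Then $C_d(u)=u_1\cdots u_d\,\Phi(f_1(u_1),\dots,f_d(u_d))$. We write $p[c,w]=(p(w)-p(c))/(w-c)$, with $p[c,c]=p'(c)$. When $\kappa=0$, the expression $(1+\kappa t)^{s/\kappa}$ means $e^{st}$.

We use three classical facts (\cite{Ak} for (H) and (N), \cite{W} for (L)).
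\begin{itemize}
\item[(H)] If the matrix $(s_{m+n})_{m,n\ge0}$ is positive semidefinite, the $s_n$ are the moments of a positive measure on $\R$. If they grow at most exponentially, the measure has compact support.
\item[(L)] A signed measure whose Laplace transform converges absolutely near $0$ is determined by the values of that transform near $0$. For a positive measure, a finite endpoint of the interval of convergence is a singular point of the transform.
\item[(N)] Let $S$ be a holomorphic map of the upper half-plane into itself with $\zeta S(\zeta)\to-m$ at infinity. Then $S(\zeta)=\int(w-\zeta)^{-1}d\rho(w)$ for a positive measure $\rho$ of mass $m$. If $S$ continues analytically, with real values, across an open interval, then $\rho$ gives no mass to that interval.
\end{itemize}

\section{The theorem}\label{sec_suff}

Consider numbers $b>0$ and $c\le1$, a random variable $W$ with values in $[c,1]$, and a bounded random variable $T\ge0$. Put
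$$
\kappa=-c/b,\qquad\tau=\esssup T.
$$
The conditions that will characterize admissibility are:
\begin{itemize}
\item[K1.] $(-1)^k\theta_k=b\sum_{j=1}^{k-1}c^{\,k-1-j}\,\E W^j$ for all $k\ge2$.
\item[K2.] $\psi(t)=\E(1+\kappa t)^{T/\kappa}$ for $t$ near $0$.
\item[K3.] Every $f_i$ is locally absolutely continuous on $(0,1]$, and $cf_i-\tau b\,uf_i'\le1$ a.e.
\item[K4.] If $c<0$, then $T/\kappa$ is integer-valued, $W>c$ a.s., and $\E\dfrac{|c|}{W-c}\le1$.
\end{itemize}
K2 gives $\E T=1$, so $\tau\ge1$. Testing on monomials shows that K1 is equivalent to
\begin{equation}\label{eq_L}
L(p)=b\,\E\,p[c,W]-b\,p[c,0]\qquad\text{for all }p\in\R[w].
\end{equation}
When $\kappa\neq0$, this is in turn equivalent to
\begin{equation}\label{eq_Lk}
p(0)+\kappa L(p)=p(c)-c\,\E\,p[c,W]\qquad\text{for all }p\in\R[w].
\end{equation}
On $[0,1)$ we define the increasing functions
$$
h(z)=(1+\kappa bz)^{1/\kappa},\qquad y(z)=\frac z{1-cz}.
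$$

\begin{rem}\label{rem_K3}
Assume E1, E2 and $\tau>0$. Then K3 holds if and only if each function $u\,h(f_i(u))^\tau$ is nondecreasing on $(0,1]$.
\end{rem}
\begin{proof}
We have $(\log h)'(z)=b/(1-cz)\ge b/(1+|c|)$. If the function is nondecreasing, then for $u<v$
$$
0\le\tau\big[\log h(f_i(u))-\log h(f_i(v))\big]\le\log(v/u),
$$
so $f_i$ is locally Lipschitz. For locally absolutely continuous $f_i$, monotonicity means that $1/u+\tau bf_i'/(1-cf_i)\ge0$ a.e. This is the inequality in K3.
\end{proof}

We now build a latent factor. Put $X=W-c$. Given $T$, we choose numbers $\eta\ge0$ and $\xi_n\ge0$ as follows.
\begin{itemize}
\item If $c\ge0$, let $\Gamma=T$ when $c=0$, and let $\Gamma$ be gamma distributed with shape $T/|\kappa|$ and scale $|\kappa|$ when $c>0$. Shape $0$ means $\Gamma=0$. Given $T$ and $\Gamma$, the $\xi_n$ are the points of a Poisson process on $(0,\infty)$ with intensity $b\,\Gamma x^{-1}\PP(X\in dx)$, and $\eta=b\,\Gamma\,\PP(X=0)$.
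\item If $c<0$, let $\xi$ have the law $|c|x^{-1}\PP(X\in dx)$ on $(0,\infty)$, with the remaining mass at $0$. This is possible by K4. The $\xi_n$ are $T/\kappa$ independent copies of $\xi$, and $\eta=0$.
\end{itemize}
The sum $\Sigma=\eta+\sum_n\xi_n$ is a.s. finite, because in the first case $\E[\Sigma\mid T,\Gamma]=b\,\Gamma$. In the second case \eqref{eq_Lk} reads
\begin{equation}\label{eq_xi}
p(0)+\kappa L(p)=\E\,p(c+\xi).
\end{equation}
Finally we set
\begin{equation}\label{eq_H}
Q(z)=e^{-\eta y(z)}\prod_n\big(1-\xi_ny(z)\big),\qquad\widetilde H(z)=h(z)^T\,Q(z).
\end{equation}
For the converse we shall need this construction before we know that $W\le1$ and that $T$ is bounded, so the next lemma assumes neither.

\begin{lem}\label{lem_mom}
Let $b>0$, $c\le1$, a bounded variable $W\ge c$ and a variable $T\ge0$ verify K1 and K4. Let $z\in[0,1)^d$ satisfy $Xy(z_j)\le2$ a.s. for all $j$. Then $|Q(z_j)|\le1$ and
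\begin{equation}\label{eq_mom}
\E\Big[\prod_j\widetilde H(z_j)\,\Big|\,T\Big]=\big(1+\kappa L(p_z)\big)^{T/\kappa}.
\end{equation}
If $Xy(z_j)<1$ a.s. for all $j$, then also $Q(z_j)>0$, $Q(z_j)\ge1-y(z_j)\Sigma$ and $1+\kappa L(p_z)>0$.
\end{lem}
\begin{proof}
Write $y_j=y(z_j)$. Since $(1-Wz_j)/(1-cz_j)=1-Xy_j\in[-1,1]$, we have
$$
\Lambda:=-\frac{b\,\E\,p_z[c,W]}{p_z(c)}=b\,\E\,\frac{1-\prod_j(1-Xy_j)}X\ge0,
$$
where the quotient is $\sum_jy_j$ at $X=0$. By \eqref{eq_L} and \eqref{eq_Lk},
\begin{equation}\label{eq_Lam}
1+\kappa L(p_z)=p_z(c)(1-\kappa\Lambda)\quad(\kappa\ne0),\qquad L(p_z)=b\sum_jz_j-\Lambda\quad(\kappa=0).
\end{equation}
If $c\ge0$, the exponential formula for Poisson processes gives $\E[\prod_jQ(z_j)\mid T,\Gamma]=e^{-\Gamma\Lambda}$. If $c<0$, then $\E\prod_j(1-\xi y_j)=1-\kappa\Lambda$. In every case it follows that
$$
\E\Big[\prod_jQ(z_j)\,\Big|\,T\Big]=(1-\kappa\Lambda)^{T/\kappa}.
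$$
Multiplying by $\prod_jh(z_j)^T$ and using \eqref{eq_Lam} gives \eqref{eq_mom}.

If $Xy_j<1$, all the factors of $Q(z_j)$ lie in $(0,1]$. Since $\Sigma<\infty$, the two lower bounds on $Q(z_j)$ follow. Moreover $1-\kappa\Lambda>0$: this is clear for $\kappa\le0$, and for $\kappa>0$ it is the mean of a positive variable.
\end{proof}

\begin{theo}\label{th_suff}
Let $\psi$ be a link and let the generators verify E1 and E2. If K1,\dots,K4 hold, then $\theta$ is admissible and
$$
C_d(u)=\E\prod_{i=1}^dG_i(u_i),\qquad\text{where } G_i(u)=u\,\widetilde H(f_i(u))\ \text{ for }u>0,\quad G_i(0)=0.
$$
\end{theo}
\begin{proof}
Since $T$ is bounded, $\E(1+\kappa t)^{T/\kappa}$ is analytic on the interval $\{1+\kappa t>0\}$. So this interval lies in $J$, and K2 holds on all of it. Since $W\le1$, we have $Xy(z)<1$ for every $z<1$. Lemma \ref{lem_mom} now shows that $C_d$ is well defined and has the stated representation.

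Next write
$$
G_i(u)=u\,h(f_i(u))^\tau\cdot h(f_i(u))^{T-\tau}\cdot Q(f_i(u)).
$$
The three factors are positive and nondecreasing in $u$, the first one by Remark \ref{rem_K3}. The increment of $C_d$ over the box $\prod[u_i,v_i]$ is therefore $\E\prod_i(G_i(v_i)-G_i(u_i))\ge0$. The boundary conditions are clear from \eqref{eq_C}.
\end{proof}

\section{The restriction on the generators}

Theorem \ref{th_suff} does not use E3, but its converse is false without it.

\begin{ex}
Take $\psi(t)=1+t$, $\theta=(1,0,0,\dots)$ and
$$
f_i(u)=\frac{\varepsilon_i(1-u)}{u+\varepsilon_i},\qquad\varepsilon_i=2^{-i-1}.
$$
Then $\phi_i=(uf_i)'=-\varepsilon_i+\varepsilon_i^2(1+\varepsilon_i)/(u+\varepsilon_i)^2$ lies in $[-\varepsilon_i,1]$. With $s=\sum_i\phi_i(u_i)$ we have $\sum_i\phi_i^2\le\sum_i|\phi_i|\le s+1$. The density of $C_d$ is thus
$$
1+\tfrac12\Big(s^2-\sum_i\phi_i^2\Big)\ge1+\tfrac12(s^2-s-1)\ge\tfrac38,
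$$
and $\theta$ is admissible.

Suppose that K1,\dots,K4 held. Then $0=\psi''(0)=\E T^2-\kappa$ would give $\kappa>0$. By \eqref{eq_xi}, the variable $c+\xi$ would have second moment $\kappa\theta_2>0$ and fourth moment $\kappa\theta_4=0$, which is impossible.
\end{ex}

E3 allows the usual $L^2$ proof of de Finetti's theorem to work without exchangeability.

\begin{lem}\label{lem_dF}
Assume E1, E2, E3, and let $\theta$ be admissible. There are random variables $H(z)$, $z\in[0,1)$, such that:
\begin{enumerate}
\item[(a)] $H(0)=1$ and $0\le H(z)\le1/\delta(z)$;
\item[(b)] $\E\prod_{j=1}^dH(z_j)=\Phi(z_1,\dots,z_d)$ for all $d$ and all $z_j\in[0,1)$;
\item[(c)] $u\,H(f_i(u))\le v\,H(f_i(v))$ a.s., for every $i$ and $0<u<v\le1$.
\end{enumerate}
\end{lem}
\begin{proof}
The copulas $C_d$ are consistent, so they are the laws of the initial segments of a sequence $(U_i)$. Put
$$
Y_i(z)=\frac{\mathbf 1\{U_i\le f_i^{-1}(z)\}}{f_i^{-1}(z)}\in\Big[0,\frac1{\delta(z)}\Big],\qquad\overline Y_n(z)=\frac1n\sum_{i\le n}Y_i(z).
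$$
For distinct indices $i_1,\dots,i_d$ we have $\E\prod_jY_{i_j}(z_j)=\Phi(z_1,\dots,z_d)$. In a product of averages, the terms with a repeated index are bounded and their proportion tends to $0$. Hence $\E\,\overline Y_n(z)\overline Y_m(z)\to\Phi(z,z)$ as $n,m\to\infty$, and $\overline Y_n(z)$ has a limit $H(z)$ in $L^2$. This limit satisfies (a).

The same count gives (b), and also
$$
\E\Big[Y_i(z)\prod_jH(z_j)\Big]=\Phi(z,z_1,\dots,z_d)=\E\Big[H(z)\prod_jH(z_j)\Big].
$$
The variables $H(z_j)$ are bounded, so the polynomials in them are dense in $L^2(\sigma(H))$. Thus $\E[Y_i(z)\mid H]=H(z)$, that is, $uH(f_i(u))=\PP(U_i\le u\mid H)$. This proves (c).
\end{proof}

In the next three sections we assume E1, E2, E3 and that $\theta\ne0$ is admissible.

\section{A preliminary result}

Let $s$ and $s'$ be two tuples of variables of the same length. We call a formal series $\sum A_{\alpha\beta}\,s^\alpha s'^\beta$ \textit{positive} if the matrix $(A_{\alpha\beta})$ is positive semidefinite. Positivity survives coefficientwise limits. It also survives when $s^\alpha$ and $s'^\beta$ are replaced by $\phi_\alpha(s)$ and $\phi_\beta(s')$, where the $\phi_\alpha$ are real series whose orders tend to infinity, because this is a congruence.

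Let $V$ be the space of real polynomials in $w$ that vanish at $0$.

\begin{theo}\label{th_pos}
For every $x\in V$, the Taylor series of
$$
\psi\Big(L\big((1+sx+rw)(1+s'x+r'w)\big)\Big)
$$
is positive in the tuples $(s,r)$ and $(s',r')$.
\end{theo}
\begin{proof}
Consider the divided differences
$$
H_{k,\varepsilon}=\frac1{k!\,\varepsilon^k}\sum_{l=0}^k(-1)^{k-l}\binom klH(l\varepsilon).
$$
By Lemma \ref{lem_dF}(b), $\E\prod_jH_{k_j,\varepsilon_j}$ is a mixed divided difference of $\Phi$, which is analytic at the origin. As all the $\varepsilon_j$ tend to $0$, it converges to the coefficient of $\prod_jz_j^{k_j}$ in $\Phi$. Expanding by the binomial formula, we get $\E(H_{k,\varepsilon}-H_{k,\varepsilon'})^{2n}\to0$ for every $n\ge1$.

So $H_{k,\varepsilon}$ converges in every $L^{2n}$ to a variable $H_k$. The formal series $\widehat H(z)=\sum_kH_kz^k$ has constant term $1$, its coefficients have moments of all orders, and $\E\prod_j\widehat H(z_j)=\Phi(z_1,\dots,z_d)$ coefficientwise.

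Write $\log\widehat H(z)=-\sum_{k\ge1}Z_kz^k/k$ and $t_k=-\frac1k\sum_jz_j^k$. Then $\prod_j\widehat H(z_j)=\exp\sum_kt_kZ_k$ and $p_z=\exp\sum_kt_kw^k$. Therefore
\begin{equation}\label{eq_formal}
\E\exp\Big(\sum_kt_kZ_k\Big)=\psi\Big(L\Big(\exp\sum_kt_kw^k\Big)\Big),
\end{equation}
where $\E$ and $L$ act on the coefficients. Give $t_k$ the weight $k$. The part of weight $n$ on either side is a polynomial in $t_1,\dots,t_n$, and these power sums are algebraically independent when $d\ge n$. Since $d$ is arbitrary, \eqref{eq_formal} is an identity in independent indeterminates $t_1,t_2,\dots$

Now substitute for $t_k$ the coefficient of $w^k$ in
$$
\log(1+sx+rw)+\log(1+s'x+r'w).
$$
This coefficient is a polynomial in $s,r,s',r'$ without constant term, and its order tends to infinity with $k$. So the substitution is legitimate. The right side of \eqref{eq_formal} becomes the series in the statement. The left side becomes $\E[B(s,r)B(s',r')]$, where the coefficients of the formal series $B$ are polynomials in the $Z_k$. Its matrix is a Gram matrix.
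\end{proof}

\section{The restriction on the link}

The number $\kappa$ will be the best constant in a Cauchy--Schwarz inequality for $L$. Its sign determines the type of the link.

\begin{theo}\label{th_link}
We have $\theta_2>0$, and there are $\kappa\in\R$ and a random variable $T\ge0$ with $\E T=1$ such that:
\begin{enumerate}
\item[(a)] the form $R(x,\tilde x)=L(x\tilde x)-\kappa L(x)L(\tilde x)$ is positive semidefinite on $V$;
\item[(b)] $\psi(t)=\E(1+\kappa t)^{T/\kappa}$ for all $t\in J$ with $1+\kappa t>0$;
\item[(c)] $T/\kappa$ is integer-valued if $\kappa>0$.
\end{enumerate}
\end{theo}
\begin{proof}
In Theorem \ref{th_pos}, the coefficients of $1$, $s$, $s'$ and $ss'$ are $1$, $L(x)$, $L(x)$ and $L(x^2)+\psi''(0)L(x)^2$. Hence
$$
L(x^2)\ge\big(1-\psi''(0)\big)L(x)^2\qquad(x\in V).
$$
Since $L$ does not vanish on $V$, the number
$$
\kappa=\inf\{L(x^2):x\in V,\ L(x)=1\}
$$
is finite, and (a) holds. We have $R(w,w)=\theta_2$ and $R(w,w^k)=\pm\theta_{k+1}$. If $\theta_2$ were $0$, the Cauchy--Schwarz inequality would give $\theta=0$. So $\theta_2>0$.

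Choose $x_n\in V$ with $L(x_n)=1$ and $R(x_n,x_n)\to0$. Then $L(x_n^2)\to\kappa$ and $L(x_nw)=R(x_n,w)\to0$. Applying Theorem \ref{th_pos} to $x_n$ and passing to the limit, we find that
$$
\psi(s+s'+\kappa ss'+\theta_2rr')
$$
is positive. The terms that contain exactly $(rr')^k$ form a principal submatrix. So $\psi^{(k)}(s+s'+\kappa ss')$ is positive for every $k\ge0$.

Let $\ell(\sigma)=(e^{\kappa\sigma}-1)/\kappa$, with $\ell(\sigma)=\sigma$ if $\kappa=0$. For $s=\ell(\sigma)$ and $s'=\ell(\sigma')$ we have $s+s'+\kappa ss'=\ell(\sigma+\sigma')$. Thus $\varphi_k(\sigma+\sigma')$ is positive, where $\varphi_k=\psi^{(k)}\circ\ell$. By (H), the derivatives of $\varphi_k$ at $0$ are the moments of a positive measure $\mu_k$. Since $\varphi_k$ is analytic, $\int\cosh(\sigma t)\,d\mu_k(t)$ is finite for small $\sigma$. Consequently $\varphi_k(\sigma)=\int e^{\sigma t}d\mu_k(t)$ near $0$.

Let $T$ have the law $\mu_0$. Then $\E T=1$, and the formula in (b) holds near $0$. Differentiating it $k$ times gives
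$$
e^{k\kappa\sigma}\varphi_k(\sigma)=\E\big[T(T-\kappa)\cdots(T-(k-1)\kappa)\,e^{\sigma T}\big].
$$
The left side is the Laplace transform of a positive measure. By (L),
$$
T(T-\kappa)\cdots(T-(k-1)\kappa)\ge0\quad\text{a.s., for every }k\ge1.
$$
For $k=1$ this says that $T\ge0$. If $\kappa>0$ and $n<T/\kappa<n+1$ for an integer $n\ge0$, the product with $k=n+2$ is negative. This proves (c).

Finally, $\varphi_0$ is analytic on the interval $\ell^{-1}(J)$. By the second part of (L), $\E e^{\sigma T}$ is finite and equal to $\varphi_0(\sigma)$ on all of this interval. This is (b).
\end{proof}

From (b) and Jensen's inequality we obtain
\begin{equation}\label{eq_Jensen}
\psi(t)\ge(1+\kappa t)^{1/\kappa}\qquad(t\in J,\ 1+\kappa t>0).
\end{equation}
If $\kappa<0$, the right side tends to infinity as $t\uparrow1/|\kappa|$. Hence
\begin{equation}\label{eq_J}
J\subset\{t:1+\kappa t>0\}\qquad\text{when }\kappa\le0.
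\end{equation}

\section{The restriction on the parameters}

\begin{theo}\label{th_par}
Let $\kappa$ and $T$ be as in Theorem \ref{th_link}. There are $b>0$, with $c=-\kappa b\le1$, and a bounded variable $W\ge c$, such that K1 and K4 hold and the variable $\Sigma$ of Section \ref{sec_suff} satisfies
\begin{equation}\label{eq_small}
\PP(\Sigma<\varepsilon\mid T)>0\quad\text{a.s., for every }\varepsilon>0.
\end{equation}
\end{theo}
\begin{proof}
Fix $z\in(0,1)$ and put $q=1-zw$ and $N=1/\delta(z)$. By Lemma \ref{lem_dF}, $\psi(L(q^n))=\E H(z)^n\le N^n$. So \eqref{eq_Jensen} gives
\begin{equation}\label{eq_growth}
\big(1+\kappa L(q^n)\big)^{1/\kappa}\le N^n\qquad\text{whenever }1+\kappa L(q^n)>0.
\end{equation}
Define $M(p)=p(0)+\kappa L(p)$. Expanding the product shows that
\begin{equation}\label{eq_M}
M(p\tilde p)-M(p)M(\tilde p)=\kappa\,R\big(p-p(0),\,\tilde p-\tilde p(0)\big).
\end{equation}

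\medskip\noindent\textit{Case $\kappa>0$.}
By \eqref{eq_M}, $M(p^2)\ge0$ for all $p$. By (H), $M(p)=\int p\,d\mu$ for a probability measure $\mu$, which has mean $0$ and variance $\kappa\theta_2>0$. By \eqref{eq_growth}, $\int q^{2n}d\mu\le N^{2n\kappa}$, so $\mu$ has compact support.

Let $c<0$ be the minimum of the support, let $b=-c/\kappa$, and let $W$ have the law $(w-c)\mu(dw)/|c|$. Then $M(p)=p(c)-c\,\E\,p[c,W]$, which is \eqref{eq_Lk} and hence K1. Also $\E[|c|/(W-c)]=\mu((c,\infty))\le1$, so K4 holds. The variable $c+\xi$ has the law $\mu$. Therefore $0$ lies in the support of $\xi$, and \eqref{eq_small} follows.

\medskip\noindent\textit{Case $\kappa=0$.}
By Theorem \ref{th_link}(a) and (H), $L(w^2p)=\int p\,d\rho$ for a positive measure $\rho$ of mass $\theta_2$. Now \eqref{eq_growth} gives
$$
\int\frac{(1-zw)^{2n}-1+2nzw}{2n\,w^2}\,d\rho(w)=\frac{L(q^{2n})}{2n}\le\log N.
$$
The integrand is a nonnegative polynomial. As $n\to\infty$ it tends to $z/w$ for $0<w\le2/z$, and to $+\infty$ everywhere else, including $w=0$. By Fatou's lemma, $\rho$ is concentrated on $(0,2/z]$ and $b=\int w^{-1}d\rho$ is finite.

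Let $c=0$, and let $W$ have the law $\rho(dw)/(bw)$. Then $L(w^k)=b\,\E W^{k-1}$ for $k\ge2$, which is K1. Here $\eta=0$. Given $T$, the Poisson process has no point above $\varepsilon'$ with positive probability. The sum of the points below $\varepsilon'$ is independent of this event, and its mean $bT\,\PP(W\le\varepsilon')$ tends to $0$ with $\varepsilon'$. This proves \eqref{eq_small}.

\medskip\noindent\textit{Case $\kappa<0$.}
We first locate $c$. By \eqref{eq_J}, the numbers $m_n=M(q^n)$ are positive, and by \eqref{eq_growth}, $m_n\ge N^{n\kappa}$. By \eqref{eq_M}, the matrix $(m_km_n-m_{k+n})$ is positive semidefinite. Hence
$$
|m_km_n-m_{k+n}|\le\sqrt{(m_k^2-m_{2k})(m_n^2-m_{2n})}\le m_km_n.
$$
So the sequence $(2m_n)$ is submultiplicative. By Fekete's lemma, $\gamma=\lim m_n^{1/n}$ exists in $(0,\infty)$ and $m_n\ge\gamma^n/2$ for all $n$. Put
$$
c=\frac{1-\gamma}z,\qquad F(\zeta)=\sum_{n\ge0}\frac{z\,m_n}{(1-z\zeta)^{n+1}}.
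$$
The function $F$ is holomorphic on $\Omega=\{|1-z\zeta|>\gamma\}$, the exterior of a closed disc whose leftmost point is $c$. The lower bound on $m_n$ gives
\begin{equation}\label{eq_blow}
F(\zeta)\ge\frac1{2(c-\zeta)}\qquad(\zeta<c).
\end{equation}
As formal series in $1/\zeta$, we have $\sum_nzq^n(1-z\zeta)^{-n-1}=(w-\zeta)^{-1}$. So the expansion of $F$ at infinity is
\begin{equation}\label{eq_F}
F(\zeta)=-\sum_{k\ge0}M(w^k)\,\zeta^{-k-1}.
\end{equation}
This expansion does not depend on $z$. By \eqref{eq_blow}, $c$ is the first singularity that its continuation meets on the real axis, coming from $-\infty$. So $c$ does not depend on $z$ either. Since $c<1/z$ for all $z\in(0,1)$, we get $c\le1$.

Next we construct $W$. Since $M(1)=1$ and $M(w)=0$, near infinity we can write
$$
S(\zeta):=\zeta+\frac1{F(\zeta)}=-\sum_{k\ge0}s_k\,\zeta^{-k-1},\qquad s_0=|\kappa|\theta_2>0.
$$
By \eqref{eq_F} and \eqref{eq_M},
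\begin{align*}
F(\zeta)F(\zeta')\,\frac{S(\zeta)-S(\zeta')}{\zeta-\zeta'}
&=F(\zeta)F(\zeta')-\frac{F(\zeta)-F(\zeta')}{\zeta-\zeta'}\\
&=|\kappa|\sum_{k,n\ge1}R(w^k,w^n)\,\zeta^{-k-1}\zeta'^{\,-n-1}.
\end{align*}
This series is positive in $1/\zeta$ and $1/\zeta'$. So is its quotient by $F(\zeta)F(\zeta')$, which equals $\sum s_{k+n}\zeta^{-k-1}\zeta'^{\,-n-1}$. By (H), $S(\zeta)=\int(w-\zeta)^{-1}d\rho(w)$ for a nonzero positive measure $\rho$ with compact support.

The identity $F(\zeta)(S(\zeta)-\zeta)=1$ extends to the connected set $\Omega\cap\{\operatorname{Im}\zeta>0\}$. Since $F$ is analytic and positive on $(-\infty,c)$, (N) shows that $\rho$ has no mass there. Letting $\zeta\uparrow c$, we obtain from \eqref{eq_blow} and monotone convergence that
$$
c=\int\frac{d\rho(w)}{w-c}>0.
$$
Put $S_1(\zeta)=\int(w-c)^{-1}(w-\zeta)^{-1}d\rho(w)$. Then $S(\zeta)-\zeta=(c-\zeta)(1-S_1(\zeta))$, and so
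$$
(c-\zeta)F(\zeta)-1=\frac{S_1(\zeta)}{1-S_1(\zeta)}.
$$
The right side maps the upper half-plane into itself and behaves like $-c/\zeta$ at infinity. By (N) it equals $c\,\E(W-\zeta)^{-1}$ for some random variable $W$. The left side is analytic and real on $\Omega\cap\R$, so $W$ is bounded and $W\ge c$.

Comparing the expansions at infinity gives $M((c-w)w^k)=c\,\E W^k$ for all $k\ge0$. Since $p=p(c)+(w-c)\,p[c,w]$, we conclude that $M(p)=p(c)-c\,\E\,p[c,W]$. This is K1 with $b=c/|\kappa|$.

Finally, given $T$, the variable $\Gamma$ is arbitrarily small with positive probability, and $\E[\Sigma\mid T,\Gamma]=b\,\Gamma$. Markov's inequality gives \eqref{eq_small}.
\end{proof}

\section{The inverse of the theorem}

We can now state and prove the main result.

\begin{theo}\label{th_main}
Let $\psi$ be real-analytic with $\psi(0)=\psi'(0)=1$, let the generators verify E1, E2, E3, and let $\theta\ne0$. Then $\theta$ is admissible, that is,
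$$
u_1\cdots u_d\;\psi\Big(\sum_{k=2}^d\theta_k\,e_k\big(f_1(u_1),\dots,f_d(u_d)\big)\Big)
$$
is a copula for every $d$, if and only if K1,\dots,K4 hold for some numbers $b>0$ and $c\le1$, some random variable $W\in[c,1]$, and some bounded random variable $T\ge0$.
\end{theo}
\begin{proof}
$\Longleftarrow)$ This is Theorem \ref{th_suff}.

\medskip\noindent$\Longrightarrow)$ Take $\kappa,T,b,c,W$ from Theorems \ref{th_link} and \ref{th_par}. They verify K1, K2 and K4. It remains to prove that $T$ is bounded, that $W\le1$, and that K3 holds. We do this by comparing the function $\widetilde H$ of \eqref{eq_H} with the function $H$ of Lemma \ref{lem_dF}. Let $w^*=\esssup W$.

\smallskip\textit{$T$ is bounded.} Take $z>0$ so small that $(w^*-c)y(z)<1$. By Lemma \ref{lem_mom} and Theorem \ref{th_link}(b), $\widetilde H(z)$ is nonnegative and
$$
\E\widetilde H(z)^n=\psi\big(L((1-zw)^n)\big)=\E H(z)^n\le\delta(z)^{-n}.
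$$
Hence $h(z)^T(1-y(z)\Sigma)\le\widetilde H(z)\le1/\delta(z)$ a.s. By \eqref{eq_small}, $h(z)^T\le1/\delta(z)$ a.s. Since $h(z)>1$, the variable $T$ is bounded.

It follows that the formula in K2 holds on all of $J$. For $\kappa\le0$ this comes from \eqref{eq_J}. For $\kappa>0$ the right side is now a polynomial, and both sides are analytic.

\smallskip\textit{$W\le1$.} Suppose that $w^*>1$. At $z=1/w^*$ we have $(w^*-c)y(z)=1$, so we can choose $z<1$ with
$$
1<(w^*-c)y(z)\le2.
$$
By Lemma \ref{lem_mom}, $\widetilde H(z)$ is bounded and has the same moments as $H(z)$. So it has the same law, and it is a.s. nonnegative.

On the other hand, $\PP(T>0)>0$ and $\PP(Xy(z)>1)>0$. So with positive probability exactly one $\xi_n$ exceeds $1/y(z)$ and all the others are smaller than $1/y(z)$. For $c\ge0$ this holds because the Poisson intensity of $[1/y(z),\infty)$ is finite. For $c<0$ it holds because $0$ lies in the support of $\xi$. On this event $\widetilde H(z)<0$, a contradiction.

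\smallskip\textit{K3 holds.} Lemma \ref{lem_mom} now applies to every $z\in[0,1)^d$. The variables $\widetilde H(z)$ and $H(z)$ are bounded and have the same mixed moments, hence the same finite-dimensional laws. By Lemma \ref{lem_dF}(c), for $0<u<v\le1$,
$$
u\,h(f_i(u))^T\big(1-y(f_i(u))\,\Sigma\big)\le u\,\widetilde H(f_i(u))\le v\,\widetilde H(f_i(v))\le v\,h(f_i(v))^T\quad\text{a.s.}
$$
By \eqref{eq_small}, the point $(\tau,0)$ lies in the support of $(T,\Sigma)$. Therefore $u\,h(f_i(u))^\tau\le v\,h(f_i(v))^\tau$, and Remark \ref{rem_K3} gives K3.
\end{proof}

\begin{cor}\label{cor_link}
A link $\psi$ has a nonzero admissible sequence, for some generators verifying E1, E2, E3, if and only if it has one of the forms
$$
\E(1+\lambda t)^{T/\lambda}\ \text{ with }T/\lambda\text{ integer-valued},\qquad\E\,e^{Tt},\qquad\E(1-\lambda t)^{-T/\lambda},
$$
where $\lambda>0$ and $T\ge0$ is bounded with mean $1$.
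\end{cor}
\begin{proof}
Necessity is K2 together with K4. Conversely, take $f_i(u)=1-u$, $W=1$ and $c=-\kappa b$, where $\kappa$ is $\lambda$, $0$ or $-\lambda$ respectively. For small $b>0$, conditions K3 and K4 hold, and K1 defines a sequence with $\theta_2=b$.
\end{proof}

We now return to the ratio link. As in the Introduction, let
$$
a=\sup_i\ \esssup_{0<u<1}\,\big(f_i-uf_i'\big)\in[1,\infty],
$$
with $a=\infty$ if some $f_i$ is not locally absolutely continuous on $(0,1]$. For concave generators, $a=\sup_i(-f_i'(1))$.

\begin{cor}\label{cor_ratio}
Let the generators verify E1, E2, E3, and let $\theta\ne0$. The ratio \eqref{eq_ratio} is a copula for every $d$ if and only if there are a number $0<c\le1/a$ and a random variable $W\in[c,1]$ such that
$$
(-1)^k\theta_k=\sum_{j=1}^{k-1}c^{\,k-j}\,\E W^j\qquad(k\ge2).
$$
In that case the denominator of \eqref{eq_ratio} is
$$
\E\,\frac{W\prod_i\big(1-cf_i(u_i)\big)-c\prod_i\big(1-Wf_i(u_i)\big)}{W-c},
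$$
where the quotient is extended by continuity to $W=c$.
\end{cor}
\begin{proof}
Here $J=(-\infty,1)$. If K2 holds with bounded $T$, then $\{1+\kappa t>0\}\subset J$, so $\kappa\le-1$. By Jensen's inequality $\psi$ tends to infinity at $1/|\kappa|$, so $\kappa=-1$. Then K2 forces $T=1$. With $b=c$ and $\tau=1$, condition K3 says that $ca\le1$, and K4 is void. The denominator is $1-L(p_z)$, which is given by \eqref{eq_Lk}.
\end{proof}

\begin{ex}
The choice $W=1$, with $c\le1/a$ and $c<1$, gives $\theta_2=c$ and
$$
C_d(u)=\frac{(1-c)\,u_1\cdots u_d}{\prod_i\big(1-cf_i(u_i)\big)-c\prod_i\big(1-f_i(u_i)\big)}.
$$
To simulate it, draw $n\ge0$ with probability $(1-c)c^n$. Then draw independent variables with distribution functions $u(1-f_i(u))^n/(1-cf_i(u))^{n+1}$. For $f_i(u)=1-u$ this is the usual Archimedean AMH copula.

The choice $W=c$ gives $\theta_2=c^2$ and
$$
C_d(u)=\prod_i\frac{u_i}{1-cf_i(u_i)}\;\Big(1+\sum_i\frac{cf_i(u_i)}{1-cf_i(u_i)}\Big)^{-1}.
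$$
\end{ex}

\begin{rem}
Corollary \ref{cor_ratio} has the following consequences for the ratio link, under E1, E2, E3.
\begin{itemize}
\item The possible values of $\theta_2$ fill the interval $[0,1/a]$. For $f_1=f$ and $f_2=f_3=\dots=g$, the bound $1/a$ is the one known to be necessary for two variables \cite[Proposition 2.4]{KPS}. For concave generators it is the right endpoint of \eqref{eq_AS}. So the whole positive range of \cite{AS} survives in every dimension, and neither concavity nor their additional inequality is needed to reach $1/a$.

\item If $\theta\neq0$ is admissible, then $(-1)^k\theta_k>0$ for every $k$. No model with interactions of bounded order is valid in every dimension, apart from independence.

\item Let $0<\theta_2\le1/a$ and $c_*=\min\{\sqrt{\theta_2},1/a\}$. The pair $(\theta_2,\theta_3)$ begins an admissible sequence if and only if
$$
c_*\theta_2+\frac{\theta_2^2}{c_*}\le-\theta_3\le\theta_2+\theta_2^2.
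$$
Indeed, $\theta_2=c\,\E W$ forces $c\in[\theta_2,c_*]$, and $-\theta_3=c\theta_2+c\,\E W^2$. The inequalities $(\E W)^2\le\E W^2\le(1+c)\E W-c$ place $-\theta_3$ between $c\theta_2+\theta_2^2/c$ and $\theta_2+\theta_2^2-(c-\theta_2)^2$. The first of these bounds decreases on $[\theta_2,c_*]$, and the constant variables $W=\theta_2/c$ attain every value in the stated interval. For AMH margins the interval is $2\theta_2^{3/2}\le-\theta_3\le\theta_2+\theta_2^2$.
\end{itemize}
\end{rem}

\section*{Appendix}

Table \ref{table} applies Theorem \ref{th_main} to some elementary links.

\begin{table}[h!]
\centering\small
\begin{tabular}{llll}
\toprule
$\psi(t)$ & $(-1)^k\theta_k$ & Data & Condition K3\\
\midrule
$(1-t/\beta)^{-\beta}$, $\beta>0$ & $\beta\sum_{j=1}^{k-1}c^{k-j}\,\E W^j$ & $c>0$, $W\in[c,1]$ & $c\,(f_i-\beta uf_i')\le1$\\[4pt]
$e^t$ & $b\,\E W^{k-1}$ & $b>0$, $W\in[0,1]$ & $-b\,uf_i'\le1$\\[4pt]
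$(1+t/n)^n$, $n=1,2,\dots$ & $n\,\E\,\Xi^k$ & $c<0$, $\Xi\in[c,1]$, $\E\,\Xi=0$ & $c\,(f_i+nuf_i')\le1$\\
\midrule
$(1+t/\beta)^\beta$, $0<\beta\notin\mathbb N$ & \multicolumn{3}{l}{only $\theta=0$}\\[2pt]
$(2+t)/(2-t)$ & \multicolumn{3}{l}{only $\theta=0$}\\[2pt]
$1+\sin t$,\ \ $1+\log(1+t)$ & \multicolumn{3}{l}{only $\theta=0$}\\
\bottomrule
\end{tabular}
\caption{The admissible sequences under E1, E2, E3. The sequence $\theta=0$ is always admissible.}
\label{table}
\end{table}

In the first row K2 forces $\kappa=-1/\beta$ and $T=1$, as in Corollary \ref{cor_ratio}. The link $e^t$ is finite on $\R$ and is not a polynomial, so $\kappa=0$ and $T=1$.

By \eqref{eq_Jensen} and \eqref{eq_J}, a link with $\kappa\le0$ satisfies $\psi(t)\ge e^t$ on $J$. This fails in all the remaining rows, so they require $\kappa>0$ and a polynomial link. This settles the last three rows.

In the third row, K2 says that $T/\kappa$ is binomial with $n$ trials and success probability $\pi=1/(n\kappa)\le1$, so that $\tau b=n|c|$. By \eqref{eq_xi} we can take $\Xi=c+\xi$ with probability $\pi$, and $\Xi=0$ otherwise. Every centered $\Xi\in[c,1]$ arises with $\pi=1$. For $n=1$ and $f_i(u)=1-u$, this row reduces to the known description of infinite exchangeable FGM sequences \cite{BCM}.

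\begin{thebibliography}{99}

\bibitem{AS} Adwan Z., Sottocornola N. (2025). A characterization of a subclass of separate ratio-type copulas. arXiv:2505.14058.

\bibitem{Ak} Akhiezer N. I. (1965). \textit{The Classical Moment Problem}. Oliver \& Boyd.

\bibitem{AMH} Ali M. M., Mikhail N. N., Haq M. S. (1978). A class of bivariate distributions including the bivariate logistic. \textit{J. Multivariate Anal.} 8, 405--412.

\bibitem{Ar} Arnold B. C. (1996). Distributions with logistic marginals and/or conditionals. \textit{IMS Lecture Notes Monogr. Ser.} 28, 15--32.

\bibitem{B} Blier-Wong C. (2026). Stochastic representation of Sarmanov copulas. arXiv:2601.09016.

\bibitem{BCM} Blier-Wong C., Cossette H., Marceau E. (2022). Exchangeable FGM copulas. arXiv:2205.11302.

\bibitem{BMS} Br\"uck F., Mai J.-F., Scherer M. (2020). Exchangeable min-id sequences: characterization, exponent measures and non-decreasing id-processes. arXiv:2010.03279.

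\bibitem{KBM} El Ktaibi F., Bentoumi R., Mesfioui M. (2024). On the ratio-type family of copulas. \textit{Mathematics} 12, 1743.

\bibitem{KPS} El Ktaibi F., Portaluri A., Sottocornola N. (2026). Extremal values for Spearman's $\rho$ in ratio-type separable copulas. arXiv:2612.12672.

\bibitem{FH} Faraut J., Harzallah K. (1974). Distances hilbertiennes invariantes sur un espace homog\`ene. \textit{Ann. Inst. Fourier} 24(3), 171--217.

\bibitem{FiH} FitzGerald C. H., Horn R. A. (1977). On fractional Hadamard powers of positive definite matrices. \textit{J. Math. Anal. Appl.} 61, 633--642.

\bibitem{K} Kimberling C. H. (1974). A probabilistic interpretation of complete monotonicity. \textit{Aequationes Math.} 10, 152--164.

\bibitem{KL} Krein M. G., Langer H. (1979). On some extension problems which are closely connected with the theory of Hermitian operators in a space $\Pi_\kappa$. III. \textit{Beitr\"age Anal.} 14, 25--40.

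\bibitem{M} Mai J.-F. (2019). The infinite extendibility problem for exchangeable real-valued random vectors. arXiv:1907.04054.

\bibitem{MO} Marshall A. W., Olkin I. (1988). Families of multivariate distributions. \textit{J. Amer. Statist. Assoc.} 83, 834--841.

\bibitem{N} Nelsen R. B. (2006). \textit{An Introduction to Copulas}. Springer.

\bibitem{R} Ressel P. (1985). De Finetti-type theorems: an analytical approach. \textit{Ann. Probab.} 13, 898--922.

\bibitem{S1} Schoenberg I. J. (1938). Metric spaces and completely monotone functions. \textit{Ann. of Math.} 39, 811--841.

\bibitem{S2} Schoenberg I. J. (1942). Positive definite functions on spheres. \textit{Duke Math. J.} 9, 96--108.

\bibitem{W} Widder D. V. (1941). \textit{The Laplace Transform}. Princeton University Press.

\end{thebibliography}

\end{document}
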